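# SDPD Spaces without Strong Regularity and Morris Norms without $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Hantoute and Salas introduced SDPD spaces in their study of the integration of Fenchel subdifferentials. They asked how far this class is, among Banach spaces, from the Radon-Nikodým property. We show that it is not comparable with the usual weakenings of that property: there is an SDPD space with separable dual which is not strongly regular, and a separable space with the point of continuity property which is not SDPD. We then consider Morris's question of 1983 on the existence of equivalent strictly convex norms without preserved extreme points. Such norms rule out the SDPD property. We construct one on a space with separable dual which does not contain $c_0$. On the other hand, we prove that a separable Banach lattice, or a separable subspace of an order continuous lattice or of an $L$-embedded space, has such a norm if and only if it contains $c_0$. In particular, $L_1[0,1]$ has none.

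## 1. Introduction

The recovery of a nonconvex function from its Fenchel subdifferential depends on how much of the subdifferential of its conjugate is visible in the primal space. Correa, Hantoute and Salas [9] isolated the part of this requirement which concerns the space alone. A Banach space $X$ is *SDPD* if, for every proper lower semicontinuous convex function $f$ on $X$, the equality

$$\partial f^*(x^*)=\overline{X\cap\partial f^*(x^*)}^{\,w^{**}} \tag{1}$$

holds on a dense subset of the interior of $\operatorname{dom}f^*$. Spaces with the Radon-Nikodým property (RNP) are SDPD, and [9] ends by asking how far apart the two classes are. Salas [21] continued this study and introduced a geometric counterpart, the Faces Radon-Nikodým property.

Distance from the RNP is usually measured on the scale

$$\text{RNP}\ \Rightarrow\ \text{PCP}\ \Rightarrow\ \text{CPCP}\ \Rightarrow\ \text{strong regularity},$$

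where PCP and CPCP are the point of continuity property and its convex version (see [12]). Our first result is that the SDPD property has no place on this scale. It does not imply strong regularity, even when the dual is separable, and it does not follow from the PCP.

The natural obstruction to (1) goes back to Morris [19]. Call an equivalent norm on a nonzero space a *Morris norm* if it is strictly convex and no point of its sphere is extreme in the bidual ball. Morris built such a norm on every separable space containing $c_0$, and asked which spaces have one. If strict convexity is dropped, the answer is the spaces without the RNP (see [7, Section 3.7], and [2] for a recent refinement). With strict convexity, what is known for separable spaces is

$$X\supseteq c_0\ \Rightarrow\ X\text{ has a Morris norm}\ \Rightarrow\ X\text{ fails the CPCP}.$$

The second implication holds because an extreme point of continuity is a denting point [17]. The later examples known to us [13, 22] all contain $c_0$.

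We prove that neither implication can be reversed. The first fails to reverse for a space with separable dual, which is therefore not SDPD although it contains neither $c_0$ nor $\ell_1$. We also answer Morris's question completely for separable Banach lattices and for separable subspaces of order continuous lattices or of $L$-embedded spaces. In these classes $c_0$ is the only source of Morris norms. Thus every equivalent strictly convex norm on $L_1[0,1]$ has a preserved extreme point, although such a norm may have the Daugavet property [10]. We do not obtain an intrinsic description of SDPD spaces, or of spaces with a Morris norm, among all Banach spaces.

Section 2 sets the notation. Section 3 collects the tools, among them a sufficient condition for (1) and the interpolation scheme of Davis, Figiel, Johnson and Pełczyński [11]. Applying this scheme to a suitably thin set is an established way of producing spaces without the RNP [3, 4], and our three examples follow it. Section 4 proves the independence of the SDPD property, and Section 5 deals with Morris norms.

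## 2. Notation

All spaces are real Banach spaces, and $B_X$ is the closed unit ball of $X$. We identify $X$ with its image in $X^{**}$. The weak-star topology of $X^{**}$ is denoted by $w^{**}$, and $\widetilde A$ is the $w^{**}$-closure of $A\subseteq X$. The Mackey topology $\tau(X^*,X^{**})$ used in [9] is here the norm topology.

We write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions on $X$, and $I_A$ for the indicator function of $A$. For $f\in\Gamma_0(X)$ and $\varepsilon>0$, put

$$S_\varepsilon(x^*)=\{x\in X\mid f(x)+f^*(x^*)-\langle x^*,x\rangle\le\varepsilon\}.$$

The set $X\cap\partial f^*(x^*)$ consists of the minimizers of $f-x^*$. The graph $\operatorname{gph}\partial f$ is closed in $X\times X^*$, so it is a complete metric space.

We use the Brøndsted-Rockafellar theorem [8] in the following form: if $\alpha,\beta>0$ and $x\in S_{\alpha\beta}(x^*)$, there is $(x_1,x_1^*)\in\operatorname{gph}\partial f$ with $\|x_1-x\|\le\alpha$ and $\|x_1^*-x^*\|\le\beta$. At points of continuity of $f^*$, the mapping $\partial f^*$ is norm-$w^{**}$ outer semicontinuous, and $(f^*)'(x^*;v^*)$ is the maximum of $v^*$ on $\partial f^*(x^*)$ (see [20]).

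We also use the Bessaga-Pełczyński theorem [18, Vol. I, Proposition 2.e.4]: in a space not containing $c_0$, a series whose finite subsums are bounded converges unconditionally.

A space has the *PCP* if every nonempty bounded set has nonempty relatively weakly open subsets of arbitrarily small diameter. It has the *CPCP* if this holds for convex sets. It is *strongly regular* if every nonempty bounded convex set has convex combinations of slices of arbitrarily small diameter. It is *$L$-embedded* if $X^{**}=X\oplus_1X_s$ for some subspace $X_s$; preduals of von Neumann algebras are examples [15]. A point of $B_X$ is a *preserved extreme point* if it is extreme in $B_{X^{**}}$.

## 3. Preliminary results on bidual faces

The first three lemmas are standard.

**Lemma 3.1.** *If $f\in\Gamma_0(X)$ has bounded domain, then $f^*$ is Lipschitz and $\partial f^*(x^*)=\bigcap_{\varepsilon>0}\widetilde{S_\varepsilon(x^*)}$ for every $x^*$.*

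**Proof.** The function $f$ has an affine minorant and bounded domain, so $f^*$ is finite and Lipschitz. Each $x\in S_\varepsilon(x^*)$ satisfies $f^*(y^*)\ge f^*(x^*)+\langle y^*-x^*,x\rangle-\varepsilon$ for all $y^*$, which gives one inclusion.

Given $v^*$, the points outside $S_\varepsilon(x^*)$ do not affect the supremum defining $f^*(x^*+tv^*)$ when $t>0$ is small. Hence $(f^*)'(x^*;v^*)\le\sup_{S_\varepsilon(x^*)}v^*$, and separation gives the other inclusion. $\square$

**Lemma 3.2.** *Let $A,B\subseteq X$ be bounded and convex, and let $a\in\widetilde A$, $b\in\widetilde B$ with $a+b\in X$. For every $\varepsilon>0$, the point $a$ is in the $w^{**}$-closure of $\{y\in A\mid \operatorname{dist}(a+b-y,B)<\varepsilon\}$.*

**Proof.** Let $V$ be a convex $w^{**}$-open neighborhood of $a$. Then $a+b$ is in the weak closure of the convex set $(A\cap V)+B$, hence in its norm closure. $\square$

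Let now $(Y,\|\cdot\|)$ be a Banach space, and let $N\ge\|\cdot\|$ be a norm on a linear subspace $Y_0$. For $k\ge1$, put

$$N_k(y)=\inf_{w\in Y_0}\{2^{-k}N(w)+2^k\|y-w\|\},\qquad \|y\|_X=\Big(\sum_kN_k(y)^2\Big)^{1/2}.$$

The *interpolation space* of $(Y,N)$ is $X=\{y\in Y\mid\|y\|_X<\infty\}$, and $j:X\to Y$ denotes the inclusion. In our examples, a norm without a subscript is that of $Y$ or of one of its components.

**Lemma 3.3** (see [11]). *The space $X$ is a Banach space, and:*

(i) *$2^{-k}\|y\|\le N_k(y)\le2^k\|y\|$ and $\|y\|\le2\|y\|_X$. For $w\in Y_0$, we have $N_k(w)\le2^{-k}N(w)$ and $\|w\|_X\le N(w)$.*

(ii) *For $y\in B_X$, the infimum defining $N_k(y)$ may be restricted to those $w$ with $\|y-w\|\le2^{1-k}$ and $N(w)\le2^{k+1}$.*

(iii) *The operator $j^{**}$ is injective and $(j^{**})^{-1}(Y)=X$. Consequently, $j^*Y^*$ is dense in $X^*$, $j^{**}$ is a $w^{**}$-homeomorphism on bounded sets, and closed bounded convex subsets of $X$ are closed in $Y$.*

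**Proof.** Statements (i) and (ii) follow from the definition. The space $X$ is isometric to the diagonal of the $\ell_2$-sum of the spaces $(Y,N_k)$, and this diagonal is closed. So $X^{**}$ sits in the $\ell_2$-sum of their biduals, and every coordinate of $z\in X^{**}$ equals $j^{**}z$. This proves the first sentence of (iii). The rest follows from the Hahn-Banach theorem and $w^{**}$-compactness. $\square$

The next notion is used in both of the remaining sections.

**Definition 3.4 (Primal point).** Let $F\subseteq X^{**}$ be convex. A point $x\in X\cap F$ is a *primal point* of $F$ if $x\pm z\in F$ implies $z\in X$.

**Proposition 3.5.** *Let $X^*$ be separable, and let $f\in\Gamma_0(X)$ have bounded domain. There is a dense $G_\delta$ subset $G_0$ of $\operatorname{gph}\partial f$ with the following property: if $(x,x^*)\in G_0$ and $x$ is a primal point of $\partial f^*(x^*)$, then (1) holds at $x^*$.*

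**Proof.** Let $D$ be a countable dense subset of $X^*$. For $v^*\in D$, the function $(x,x^*)\mapsto(f^*)'(x^*;v^*)$ is upper semicontinuous on $\operatorname{gph}\partial f$. The common points of continuity of these functions form a dense $G_\delta$ set $G_0$.

Let $(x,x^*)\in G_0$, put $F=\partial f^*(x^*)$, and assume that $x$ is a primal point of $F$. If (1) fails, there are $v^*\in D$ and $\gamma\in\mathbb R$ with

$$\sup_{X\cap F}v^*<\gamma<\max_Fv^*.$$

The set $H=\{z\in F\mid\langle z,v^*\rangle\ge\gamma\}$ is nonempty, convex, $w^{**}$-compact and disjoint from $X$.

Let $d$ be the diameter of $\operatorname{dom}f$. Choose $\rho\in(0,1)$ such that $\rho^2+\rho d<1$, and such that $(f^*)'(x_1^*;v^*)>\gamma$ whenever $(x_1,x_1^*)\in\operatorname{gph}\partial f$ is within $\rho$ of $(x,x^*)$ in each coordinate. Put $\lambda=\rho^2$.

If $x=\lambda z+(1-\lambda)z'$ with $z,z'\in F$, then $x\pm\lambda(z-x)\in F$, so $z\in X$. Hence $x\notin\lambda H+(1-\lambda)F$, and there is $u^*\in X^*$ with

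$$\langle u^*,x\rangle>\lambda\max_Hu^*+(1-\lambda)\max_Fu^*.$$

Since $x\in F$, this forces $\max_Hu^*<\max_Fu^*$. After rescaling,

$$\max_Hu^*=\max_Fu^*-1,\qquad\langle u^*,x\rangle>\max_Fu^*-\lambda. \tag{2}$$

The second relation gives $x\in S_{t\lambda}(x^*+tu^*)$ for small $t>0$. So there is $(x_t,x_t^*)\in\operatorname{gph}\partial f$ with $\|x_t-x\|\le\rho$ and $\|x_t^*-x^*-tu^*\|\le t\rho$. For small $t$, the choice of $\rho$ provides $z_t\in\partial f^*(x_t^*)$ with $\langle z_t,v^*\rangle>\gamma$. By monotonicity,

$$0\le\langle z_t-x,x_t^*-x^*\rangle\le t\langle z_t-x,u^*\rangle+t\rho d.$$

A $w^{**}$-cluster point $z$ of $(z_t)$ as $t\searrow0$ belongs to $H$. It satisfies $\langle z,u^*\rangle>\max_Fu^*-\rho^2-\rho d$, which contradicts (2). $\square$

## 4. Main result: Independence of the SDPD property

We begin with the positive example. Let $Y$ be the $c_0$-sum of the spaces $\mathbb R$ (for $m=0$) and $\ell_1^{2^{m-1}}$ (for $m\ge1$). Let $P_m$ be the projection onto the components $0,\dots,m$, and let $Y_0=\bigcup_mP_mY$. Define $T_m:Y\to\ell_1^{2^m}$ by

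$$T_0y=y_0,\qquad T_my=(T_{m-1}y-y_m,\ y_m).$$

The numbers $\|T_my\|$ are nondecreasing in $m$ and dominate $\|y_m\|$. Thus $N(w)=\sup_m\|T_mw\|$ is a norm on $Y_0$ with $N\ge\|\cdot\|$ and $N(P_mw)=\|T_mw\|$. Let $X$ be the interpolation space of $(Y,N)$.

The key property of $X$ is that cancellation in a single component lowers $N_k$.

**Lemma 4.1.** *For $a,b\in B_X$ and $k,m\ge1$,*

$$N_k(a)+N_k(b)\ge N_k(P_m(a+b))+2^{-k}\big(\|(a-b)_m\|-\|(a+b)_m\|-2^{3-k}\big).$$

**Proof.** Let $w,w'\in Y_0$ be within $2^{1-k}$ of $a$ and $b$, respectively. The triangle inequality, applied to the first entry in the definition of $T_m$, gives

$$\begin{aligned}N(P_m(w+w'))&\le N(w)+N(w')-\|w_m\|-\|w'_m\|+\|(w+w')_m\|\\&\le N(w)+N(w')-\|(a-b)_m\|+\|(a+b)_m\|+2^{3-k}.\end{aligned}$$

Use $P_m(w+w')$ in the infimum defining $N_k(P_m(a+b))$, and apply Lemma 3.3(ii). $\square$

**Proposition 4.2.** *Let $f\in\Gamma_0(Y)$ with $\operatorname{dom}f\subseteq B_X$. The pairs $(x,y^*)$ for which $x$ is a primal point of $\partial f^*(y^*)\subseteq Y^{**}$ form a residual subset of $G=\operatorname{gph}\partial f\subseteq Y\times Y^*$.*

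**Proof.** For $\eta>0$, let $O_\eta$ be the set of $(x,y^*)\in G$ for which there is $n$ such that

$$a,b\in S_{1/n}(y^*),\quad\|a+b-2x\|\le1/n,\quad m\ge n\quad\Longrightarrow\quad\|(a-b)_m\|\le\eta.$$

If $n$ works at a pair, then $2n$ works at all nearby pairs. So $O_\eta$ is open.

Suppose that $(x,y^*)\in O_\eta$ and $x\pm z\in\partial f^*(y^*)$. Apply Lemmas 3.1 and 3.2 with $A=B=S_\varepsilon(y^*)$ and $\varepsilon=\min\{\eta,1/n\}$. They show that $x+z$ is a $w^{**}$-limit of points $a$ with $2\|(a-x)_m\|\le\eta+\varepsilon$ for $m\ge n$. Hence $\limsup_m\|z_m\|\le\eta$. It is therefore enough to prove that each $O_\eta$ is dense.

Fix $(\bar x,\bar y^*)\in G$ and $r\in(0,1)$, and put

$$V=\{(x,y^*)\in G\mid\|x-\bar x\|<r,\ \|y^*-\bar y^*\|<r\}.$$

Let $t=r/4$, and choose $k$ with $2^{3-k}\le t\eta/4$. The number $M=\sup\{N_k(x)\mid(x,y^*)\in V\}$ is at most $1$. Take $(x,y^*)\in V$ with

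$$N_k(x)>M-2^{-k}t\eta/8. \tag{3}$$

We claim that $(x,y^*)\in O_\eta$.

If not, there are $a^n,b^n\in S_{1/n}(y^*)$ and $m_n\ge n$ such that $a^n+b^n\to2x$ and $d^n=a^n-b^n$ satisfies $\|d^n_{m_n}\|>\eta$. Note that $\|d^n\|\le4$. Passing to a subsequence, we may assume that $(d^n)$ converges componentwise and that $\|d^n_{m_{n+1}}\|\to0$. The points

$$p^n=(1-t)x+\tfrac t2(a^{n+1}+b^n),\qquad q^n=(1-t)x+\tfrac t2(a^n+b^{n+1})$$

belong to $S_{1/n}(y^*)$, and $p^n+q^n\to2x$. Their difference $\frac t2(d^{n+1}-d^n)$ tends to zero componentwise and has norm at most $4t$. Since $Y$ is a $c_0$-sum,

$$\limsup_n\|p^n-\bar x\|\le\max\{\|x-\bar x\|,2t\}<r.$$

By the Brøndsted-Rockafellar theorem, $(p^n,y^*)$ is within $n^{-1/2}$, in each coordinate, of a point of $G$. That point lies in $V$ for large $n$. Thus $\limsup_nN_k(p^n)\le M$, and the same holds for $q^n$.

On the other hand, $\liminf_n\|(p^n-q^n)_{m_{n+1}}\|\ge t\eta/2$. Lemma 4.1 with $m=m_{n+1}$ now gives

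$$2M\ge2N_k(x)+2^{-k}t\eta/4,$$

contrary to (3). $\square$

**Theorem 4.3.** *The space $X$ has separable dual, is SDPD, and is not strongly regular.*

**Proof.** The dual is separable by Lemma 3.3(iii).

Let $f\in\Gamma_0(X)$, and let $x_0^*$ be interior to $\operatorname{dom}f^*$. We must find points arbitrarily close to $x_0^*$ at which (1) holds. Subtracting $x_0^*$ from $f$, we may assume that $x_0^*=0$. Then $f\ge2r\|\cdot\|_X-c$ for some $r,c>0$. So $f^*$ agrees on $rB_{X^*}$ with the conjugate of $f+I_{RB_X}$, for $R$ large. After this replacement and a dilation, we may assume that $\operatorname{dom}f\subseteq B_X$.

Let $g$ be the extension of $f$ to $Y$ by $+\infty$. By Lemma 3.3(iii), $g\in\Gamma_0(Y)$. Lemma 3.1 shows that $j^{**}$ maps $\partial f^*(j^*y^*)$ homeomorphically onto $\partial g^*(y^*)$, and under this map the points of $X$ correspond to those of $Y$. So (1) holds for $f$ at $j^*y^*$ whenever it holds for $g$ at $y^*$.

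By Propositions 3.5 and 4.2, the latter is true for a dense set of pairs $(x,y^*)\in\operatorname{gph}\partial g$. By the Brøndsted-Rockafellar theorem, this graph contains pairs with $\|y^*\|$ arbitrarily small. Hence $X$ is SDPD.

Finally, consider the convex set

$$K=\{w\in Y_0\mid w_0=1,\ T_mw\ge0\text{ for all }m\}.$$

The entries of $T_mw$ add up to $w_0$. Hence $N=1$ on $K$, and $K\subseteq B_X$. For $w\in K$ and $m$ beyond the support of $w$, let $w^{(m)}$ be obtained by replacing the $m$-th component of $w$ with $T_{m-1}w$. Then $w^{(m)}\in K$, and $w^{(m)}\to w$ weakly in $Y$, hence weakly in $X$.

Given a convex combination $\sum_i\lambda_iV_i$ of slices of $K$, choose $w^i\in V_i$. For large $m$, we have $(w^i)^{(m)}\in V_i$ for all $i$. Positivity gives

$$\Big\|\sum_i\lambda_i\big((w^i)^{(m)}-w^i\big)\Big\|=1.$$

So $\sum_i\lambda_iV_i$ has diameter at least $1/2$ in $X$. $\square$

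We turn to the opposite direction, with new spaces $Y$ and $X$. The construction is modelled on Hagler's tree space [14] and on the work of Bourgain and Rosenthal [6].

Let $\mathcal T$ be the tree of finite binary words, and let $\Delta=\{0,1\}^{\mathbb N}$. Denote by $[s]\subseteq\Delta$ the cylinder of $s\in\mathcal T$, and by $s\wedge t$ the longest common initial segment of $s$ and $t$. A set $\Sigma\subseteq\mathcal T$ is a *comb* if there is $t\in\Delta\setminus\bigcup_{s\in\Sigma}[s]$ such that the lengths $|s\wedge t|$, $s\in\Sigma$, are distinct. We also count the root alone as a comb. Combs are antichains, and their subsets are combs.

Let $Y_0$ be the space of finitely supported functions on $\mathcal T$, and let $Y\subseteq c_0(\mathcal T)$ be its completion under

$$\|y\|=\sup_{\Sigma\text{ comb}}\ \sum_{s\in\Sigma}|y(s)|.$$

Let $P_n$ be the restriction to words of length at most $n$. For $w\in Y_0$, put

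$$\delta w(s)=w(s)-w(s0)-w(s1),\qquad N(w)=\sum_s|\delta w(s)|.$$

Since $w(s)=\sum_{r\succeq s}\delta w(r)$, we have $N\ge\|\cdot\|$. Let $X$ be the interpolation space of $(Y,N)$.

**Lemma 4.4.** *The space $X$ is separable and has the PCP.*

**Proof.** The space $X$ embeds in an $\ell_2$-sum of separable spaces, so it is separable. For $w\in Y_0$ and $n\ge1$,

$$N(w)-N(P_nw)=\sum_{|s|=n}\Big(\sum_{r\succeq s}|\delta w(r)|-|w(s)|\Big),$$

and each term is nonnegative. Take a comb whose words have length greater than $n$. Their ancestors of length $n$ form a comb together with at most one further word. Keeping only the terms indexed by these ancestors, and taking the supremum over such combs, we get

$$N(w)\ge N(P_nw)+\|w-P_nw\|-2\|P_nw-P_{n-1}w\|.$$

By Lemma 3.3(ii), every $a\in B_X$ then satisfies

$$N_k(a)\ge N_k(P_na)+2^{-k}\big(\|a-P_na\|-2\|P_na-P_{n-1}a\|-6\cdot2^{-k}\big). \tag{4}$$

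Let $A\subseteq B_X$ be nonempty and $\varepsilon>0$. Choose $k$ with $6\cdot2^{-k}\le\varepsilon$, and $x\in A$ with $N_k(x)>\sup_AN_k-2^{-k}\varepsilon$. For large $n$, the conditions

$$N_k(P_na)>\sup_AN_k-2^{-k}\varepsilon,\qquad\|P_na-P_{n-1}a\|<\varepsilon,\qquad\|P_n(a-x)\|<\varepsilon$$

define a relative weak neighborhood of $x$ in $A$. By (4), $\|a-P_na\|\le4\varepsilon$ on this neighborhood, so its diameter in $Y$ is at most $10\varepsilon$.

To pass to the norm of $X$, choose $l$ such that

$$A'=\Big\{a\in A\ \Big|\ \sum_{k\le l}N_k(a)^2>\sup_A\|\cdot\|_X^2-\varepsilon^2\Big\}$$

is nonempty. This set is relatively weakly open in $A$, and $\|a-b\|_X\le2\varepsilon+2^{l+1}\|a-b\|$ for $a,b\in A'$. Now apply the preceding paragraph to $A'$, with $2^{-l}\varepsilon$ in place of $\varepsilon$. $\square$

**Theorem 4.5.** *The separable space $X$ has the PCP and is not SDPD. More precisely, there is $f\in\Gamma_0(X)$ with bounded domain for which (1) fails at every $x^*\in X^*$.*

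**Proof.** For a nonatomic signed measure $\nu$ on $\Delta$, put $x_\nu(s)=\nu([s])$ and $\theta_n(\nu)=\max_{|s|=n}|\nu|([s])$. In a comb, at most $m$ words leave the branch $t$ before level $m$, and the others have disjoint cylinders inside one cylinder of level $m$. Hence

$$\|x_\nu-P_nx_\nu\|\le m\,\theta_n(\nu)+\theta_m(\nu)\qquad\text{for all }m,n. \tag{5}$$

Thus $x_\nu\in Y$. Since $N(P_nx_\nu)\le\|\nu\|$, we get $N_k(x_\nu)\le2^{-k}\|\nu\|$. So $x_\nu\in X$, and by dominated convergence the norms of $X$ and $Y$ induce the same topology on $\{x_\nu\mid\|\nu\|\le1\}$.

By (5), the map $\mu\mapsto x_\mu$ is an affine homeomorphism from the nonatomic probability measures, with their weak-star topology, onto a subset $K$ of $B_X$. This set is closed. Indeed, a limit point of $K$ is given by a probability measure, and that measure is nonatomic because $Y\subseteq c_0(\mathcal T)$.

Let $\lambda$ be the Haar measure on $\Delta$. For $n>|s|$, let $\nu_{s,n}$ have density $t\mapsto(-1)^{t_n}1_{[s]}(t)$ with respect to $\lambda$. Then $\|\nu_{s,n}\|=2^{-|s|}$ and $P_{n-1}x_{\nu_{s,n}}=0$. So (5) gives $\|x_{\nu_{s,n}}\|_X\to0$ as $n\to\infty$. By the Banach-Steinhaus and Baire theorems, there is $g\in C(\Delta)$ such that

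$$\sup_n\frac{|\int g\,d\nu_{s,n}|}{\|x_{\nu_{s,n}}\|_X}=\infty\qquad\text{for every }s\in\mathcal T. \tag{6}$$

Define $f(x_\mu)=\int g\,d\mu$ on $K$, and $f=+\infty$ elsewhere. Then $f\in\Gamma_0(X)$, and $f$ is affine and continuous on $K$.

Fix $x^*\in X^*$, and let $F$ be the set of measures $\mu$ for which $x_\mu$ minimizes $f-x^*$. If $F$ is empty, (1) fails. Otherwise, let $P$ be the closure of the union of the supports of the members of $F$. The set $F$ is convex, relatively closed, and stable under conditioning on cylinders of positive measure.

Suppose that $[s]\subseteq P$. Then every subcylinder of $[s]$ carries a member of $F$, so $F$ contains every nonatomic probability measure on $[s]$. It follows that $\int g\,d\nu_{s,n}=\langle x^*,x_{\nu_{s,n}}\rangle$ for all $n>|s|$, contrary to (6). Thus $P$ is nowhere dense.

For each word $s$, choose $s'\succeq s$ with $[s']\cap P=\emptyset$, and let $\lambda_{s'}$ be the normalized restriction of $\lambda$ to $[s']$. Take $\mu\in F$. The measures $\sum_{|s|=n}\mu([s])\lambda_{s'}$ converge to $\mu$. Since $f-x^*$ is affine and continuous on $K$, there are words $s_n$ with $|s_n|=n$ and $\mu([s_n])>0$ such that the points $x_n=x_{\lambda_{s_n'}}$ form a minimizing sequence.

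Along a subsequence, the cylinders $[s_n]$ converge to a point $t\in P$. As $t\notin[s_n']$, along a further subsequence the words $s_n'$ form a comb $\Sigma$. The functional $y\mapsto\sum_{s\in\Sigma}y(s)$ is continuous. It vanishes on $X\cap\partial f^*(x^*)$ and equals $1$ at each $x_n$ of this subsequence. By Lemma 3.1, the $w^{**}$-cluster points of the subsequence lie in $\partial f^*(x^*)$. So (1) fails. $\square$

**Corollary 4.6.** *Among separable Banach spaces, the SDPD property neither implies nor is implied by any of the PCP, the CPCP and strong regularity.*

## 5. Morris norms and SDPD spaces

The link between the two subjects is elementary and we do not claim it as new (compare [21]).

**Lemma 5.1.** *A space with a Morris norm is not SDPD.*

**Proof.** Let $f$ be the indicator function of the unit ball of that norm. For $x^*\ne0$, the set $\partial f^*(x^*)$ is a nonempty face of the bidual ball, and it meets $X$ in at most one point. If (1) held, this face would reduce to a preserved extreme point. $\square$

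We now construct our last space. Let $J$ be the James space, that is, the completion of the finitely supported sequences under

$$\|a\|=\sup\Big(\sum_k\Big(\sum_{n\in I_k}a(n)\Big)^2\Big)^{1/2}.$$

The supremum is taken over finite families of disjoint finite intervals $I_k$. The unit vectors form a normalized monotone basis, and $a\mapsto\sum_na(n)$ is continuous. Moreover, $J^*$ is separable and $J$ does not contain $c_0$ (see [1, Section 3.4]).

Let $Y$ be the $c_0$-sum of copies of $J$ indexed by $i\ge1$, and let $e_{i,n}$ be the $n$-th unit vector of the $i$-th copy. By a recursion reminiscent of that of Bourgain and Delbaen [5], we define integers $0=i_0<i_1<\cdots$, seminorms $q_i$ on $Y$, and a norm $N$ on the spaces

$$H_m=\operatorname{span}\{e_{i,n}\mid i\le i_m,\ n\le m\},\qquad H_0=\{0\}.$$

The coordinate projection $P_m$ onto $H_m$ has norm at most one.

Suppose that $N$ is defined on $H_{m-1}$. Choose a finite $\frac14$-net of the unit ball of $(H_{m-1},N)$, and enumerate it as $(v_i)_{i\in\Lambda_m}$, where $\Lambda_m=\{i_{m-1}+1,\dots,i_m\}$. This defines $i_m$. Put

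$$q_i(y)=\min_{s\in\mathbb R}N(P_{m-1}y-sv_i)\qquad(i\in\Lambda_m,\ y\in Y),$$

$$N(w)=\max_{i\le i_m}\{\|w_i\|+q_i(w)\}\qquad(w\in H_m). \tag{7}$$

For $w\in H_{m-1}$ and $i\in\Lambda_m$, we have $w_i=0$ and $q_i(w)\le N(w)$. So (7) extends the previous definition.

We obtain a norm $N\ge\|\cdot\|$ on $Y_0=\bigcup_mH_m$. Since $q_i\circ P_m=q_i$ for $i\le i_{m+1}$, we have $N(P_mw)\le N(w)$. Let $X$ be the interpolation space of $(Y,N)$, and let $W=\{w\in Y_0\mid N(w)\le1\}\subseteq B_X$.

The two features of (7) serve opposite purposes. Every point of $W$ is close to one of the lines $\mathbb Rv_i$ at each level, and this will give the Morris norm. A single line, however, absorbs too little of a large cube, and this will exclude $c_0$.

**Proposition 5.2.** *The space $X$ does not contain $c_0$.*

**Proof.** Suppose that $(u^l)\subseteq X$ is equivalent to the unit vector basis of $c_0$, with all finite subsums in $B_X$. The partial sums of $\sum_lu^l$ have no weak cluster point in $X$. By Lemma 3.3(iii), the series does not converge in $Y$. Passing to blocks, we may assume that $\|u^l\|>4c$ for all $l$ and some $c>0$. Since $J$ does not contain $c_0$, we have $\lim_l\|u_i^l\|=0$ for each $i$.

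As $H_m$ is finite-dimensional, the formula $\sigma_m(A)=\sum_{l\in A}P_mu^l$ defines a continuous map $\sigma_m:2^{\mathbb N}\to H_m$. For $R\ge0$, consider the compact sets

$$D_m(R)=\{w+b\mid w,b\in H_m,\ N(w)\le R,\ \|b\|\le c\}.$$

Call $R$ *admissible* if there is $L$ such that, for every $m$, the range of $\sigma_m$ is covered by $L$ translates of $D_m(R)$. By projecting, it is enough to check this for infinitely many $m$. By Lemma 3.3(ii), every large $R$ is admissible.

We show that if $R$ is admissible, then $R>c$ and $R-c/2$ is admissible. This is absurd, and so it will finish the proof.

*Step 1: reduction to one translate.* Let $y^{m,1},\dots,y^{m,L}\in H_m$ be the centers of the translates at level $m$. We may assume that each translate meets the range of $\sigma_m$, so the centers are uniformly bounded in $Y$. Along a subsequence of levels $m$, the vectors $P_ny^{m,r}$ converge to some $\bar y^{n,r}$, for all $n$ and $r$. The closed sets

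$$\mathcal A_r=\{A\subseteq\mathbb N\mid\sigma_n(A)\in\bar y^{n,r}+D_n(R)\text{ for all }n\},\qquad r=1,\dots,L,$$

cover $2^{\mathbb N}$, because for each $A$ some index $r$ serves at infinitely many levels of the subsequence. One of these sets contains a cylinder. Hence there are $l_0$ and points $y^n\in H_n$ such that

$$\sigma_n(A)\in y^n+D_n(R)\qquad\text{for all }n\text{ and all }A\subseteq\{l\mid l>l_0\}. \tag{8}$$

*Step 2: reduction of the radius.* Fix $l>l_0$. Choose $i$ with $\|u_i^l\|>4c$, and let $m$ be such that $i\in\Lambda_{m+1}$. Note that $m\to\infty$ as $l\to\infty$. Choose $n>m$ with $\|(P_nu^l)_i\|>4c$.

Let $A$ be as in (8), with $l\notin A$. Decompose $\sigma_n(A)-y^n$ and $\sigma_n(A\cup\{l\})-y^n$ as in the definition of $D_n(R)$. These two vectors differ by $P_nu^l$. So in at least one of the decompositions $w+b$, we have $\|w_i\|>c$. By (7), $R>c$ and $q_i(w)<R-c$. Therefore

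$$P_mw=v+w',\qquad v\in\mathbb Rv_i,\quad N(v)\le2R,\quad N(w')\le R-c.$$

The segment $\{v\in\mathbb Rv_i\mid N(v)\le2R\}$ is covered by $L_1=\lceil4R/c\rceil$ balls of $N$-radius $c/2$. So one of $\sigma_m(A)$ and $\sigma_m(A\cup\{l\})$ lies in a union of $L_1$ translates of $D_m(R-c/2)$, and this union does not depend on $A$.

Translating also by $\pm P_mu^l$ and by the vectors $\sigma_m(A_0)$ with $A_0\subseteq\{1,\dots,l_0\}$, we cover the range of $\sigma_m$ with $3\cdot2^{l_0}L_1$ translates of $D_m(R-c/2)$. This number does not depend on $l$, so $R-c/2$ is admissible. $\square$

**Theorem 5.3.** *The space $X$ has separable dual, does not contain $c_0$, and has a Morris norm. In particular, it is not SDPD.*

**Proof.** The first two assertions follow from Lemma 3.3(iii) and Proposition 5.2. Let $U$ be the closure in $X$ of $W+\frac18B_X$. Its gauge $\rho$ is an equivalent norm on $X$.

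Let $w\in W$ and $i\in\Lambda_m$ satisfy $\|w_i\|\le\frac12$ and $q_i(w)\le\frac14$. Take $n\ge m$ with $w\in H_{n-1}$. For $h\le i_n$, the seminorm $q_h$ factors through $P_{n-1}$, which annihilates $e_{i,n}$. So (7) gives

$$w\pm\tfrac14e_{i,n}\in W. \tag{9}$$

Taking $w=0$ shows that $(e_{i,n})_n$ is bounded in $X$. Let $z_i$ be a $w^{**}$-cluster point of this sequence. Every coordinate functional $y\mapsto y_h(n)$ vanishes at $z_i$. The functional $y\mapsto\sum_ny_i(n)$ takes the value $1$ there, so $z_i\ne0$.

Let $x\in U$, and write $x=\lim_k(w^k+b^k)$ with $w^k\in W$ and $b^k\in\frac18B_X$. Then $\|b^k\|\le\frac14$. Choose $m$ such that $\|x_i\|<\frac14$ for all $i\in\Lambda_m$. For large $k$, we have $\|w_i^k\|\le\frac12$ for all $i\in\Lambda_m$. Since $N(P_{m-1}w^k)\le1$, some $i\in\Lambda_m$ satisfies $q_i(w^k)\le\frac14$. Along a subsequence, $i$ does not depend on $k$. Passing to the limit in (9), first in $n$ and then in $k$, we obtain

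$$x\pm\tfrac14z_i\in\widetilde U. \tag{10}$$

The last step is Morris's device [19]. Put

$$Q(x)=\sum_{i,n}2^{-i-n}x_i(n)^2,\qquad|||x|||^2=\rho(x)^2+Q(x).$$

This is an equivalent norm. It is strictly convex because $Q$ is a positive definite quadratic form.

Let $|||x|||=1$. By (10) applied to $x/\rho(x)$, there is $z\ne0$, annihilated by all coordinate functionals, such that $x\pm z\in\rho(x)\widetilde U$. If a net $(x_\alpha)\subseteq\rho(x)U$ converges to $x+z$ or to $x-z$ in the $w^{**}$-topology, then $Q(x_\alpha)\to Q(x)$. Hence $|||x\pm z|||\le1$, and $x$ is not a preserved extreme point. The final assertion is Lemma 5.1. $\square$

This phenomenon cannot occur in the classical spaces.

**Theorem 5.4.** *Let $X$ be a nonzero Banach space satisfying one of the following conditions:*

(i) *$X$ is isomorphic to a subspace of an $L$-embedded space.*

(ii) *$X$ is separable, does not contain $c_0$, and is isomorphic to a subspace of an order continuous Banach lattice.*

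*Then $\widetilde C$ has a primal point for every nonempty closed bounded convex set $C\subseteq X$. In particular, $X$ has no Morris norm.*

**Proof.** Consider first the last assertion. It is clear for reflexive spaces. In a nonreflexive space, a primal point of the bidual ball has norm one. If the norm is strictly convex, such a point is a preserved extreme point.

(i) The existence of primal points is an isomorphic property which passes to closed subspaces. So we may assume that $X^{**}=X\oplus_1X_s$. Ekeland's variational principle [20], applied to $-\|\cdot\|$ on $C$, gives $x\in C$ with

$$\|a\|\le\|x\|+\tfrac12\|a-x\|\qquad\text{for all }a\in C. \tag{11}$$

Apply Lemma 3.2 with a ball for $B$. It shows that, given $a\in\widetilde C$ and $y\in X$, there is a net $(a_\alpha)\subseteq C$ converging to $a$ with $\limsup\|a_\alpha-y\|\le\|a-y\|$. In particular, (11) extends to all $a\in\widetilde C$.

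Let $x\pm z\in\widetilde C$. Write $z=z_0+z_s$ with $z_0\in X$ and $z_s\in X_s$, and put $d=\|z_s\|$. Choose $(a_\alpha)\subseteq C$ converging to $x+z$ with $\limsup\|a_\alpha-x-z_0\|\le d$. The vectors $y_\alpha=\frac12(a_\alpha-x-z_0)$ belong to $X$ and converge to $z_s/2$. Moreover,

$$x+y_\alpha-\tfrac12z_s=\tfrac12(a_\alpha+x-z)\in\widetilde C.$$

By (11),

$$\|x+y_\alpha\|+d/2\le\|x\|+\tfrac12\big(\|y_\alpha\|+d/2\big).$$

In the limit, this gives $\|x\|+d\le\|x\|+d/2$. Hence $d=0$.

(ii) By [18, Vol. II, Proposition 1.a.9 and Theorem 1.b.14], we may assume that $X$ lies in an order continuous Banach ideal $E$ of measurable functions on a probability space, with continuous inclusions $L_\infty\subseteq E\subseteq L_1$. For each $u\in E$, the norm $\|u1_A\|$ tends to zero with the measure of $A$. Let $\tau$ be the topology of convergence in measure on $C$.

We claim that every nonempty $\tau$-open set $V\subseteq C$ has nonempty $\tau$-open subsets of arbitrarily small norm diameter. Otherwise, there is $\varepsilon>0$ such that each point of $V$ is a $\tau$-limit of points of $V$ at norm distance greater than $\varepsilon$ from it. We can then choose $x_k\in V$ inductively so that $u_k=x_{k+1}-x_k$ and $A_k=\{|u_k|>2^{-k}\}$ satisfy

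$$\|u_k\|>\varepsilon,\qquad\|u_l1_{A_k}\|\le2^{-k}\quad\text{for }l<k.$$

The restrictions $v_k$ of $u_k$ to $A_k\setminus\bigcup_{n>k}A_n$ are disjoint, and $\|u_k-v_k\|\le2^{-k}(\|1\|+1)$. The partial sums of $\sum u_k$ are bounded. By disjointness, so are all the finite subsums of $\sum v_k$, and hence those of $\sum u_k$. This contradicts the Bessaga-Pełczyński theorem and proves the claim.

Choose nonempty $\tau$-open sets $V_n\subseteq C$ whose norm diameters tend to zero, each containing the $\tau$-closure of the next. They have a common point $x$. Every sequence of $C$ converging to $x$ in measure converges to it in norm.

Suppose that $x\pm z\in\widetilde C$ and $z\notin X$. Since $X$ is Lindelöf, there is a countable set $\Phi\subseteq X^*$ such that no element of $X$ agrees with $x+z$ on $\Phi$. Lemma 3.2 gives $a_n,b_n\in C$ with

$$\|a_n+b_n-2x\|\to0,\qquad\langle x^*,a_n\rangle\to\langle x+z,x^*\rangle\quad\text{for }x^*\in\Phi.$$

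By Komlós's theorem [16], a bounded sequence in $L_1$ has a subsequence whose arithmetic means converge almost everywhere. Applying the same operation to both sequences, we may assume that $(a_n)$ converges in measure.

Then $\frac12(a_n+b_m)\to x$ in measure as $n,m\to\infty$, hence in norm. Therefore

$$a_n-a_m=(a_n+b_m)-(a_m+b_m)\to0$$

in norm. The limit of $(a_n)$ belongs to $X$ and agrees with $x+z$ on $\Phi$, which is a contradiction. $\square$

**Corollary 5.5.** *Let $X$ be a nonzero separable Banach space. Assume that $X$ is a Banach lattice, or that it is isomorphic to a subspace of an order continuous Banach lattice or of an $L$-embedded space. Then $X$ has a Morris norm if and only if it contains $c_0$.*

**Proof.** Sufficiency is Morris's theorem [19]. A Banach lattice not containing $c_0$ is order continuous [18, Vol. II, Theorem 1.c.4], so necessity follows from Theorem 5.4. $\square$

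In particular, $L_1[0,1]$ has no Morris norm, although it is not even strongly regular. By Lemma 5.1, the space of Theorem 4.3 is an example of the same kind with separable dual.

Three questions remain open. Is every strongly regular space with separable dual SDPD? Does every non-SDPD space with separable dual have a Morris norm? Does every weakly sequentially complete SDPD space have the RNP?
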